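\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Which Binary Linear Codes Have Tanner Graphs of Bounded Treewidth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a Tanner graph of bounded treewidth, the minimum distance and the smallest $(a,b)$-trapping sets for fixed $b$ can be computed in linear time. This width depends on the parity-check matrix. We prove that a family of binary linear codes has Tanner graphs of bounded treewidth if and only if it has bounded branch-width. A code of branch-width $w\ge1$, of any length, has a parity-check matrix of column weight at most $3\cdot2^w$ whose Tanner graph has treewidth less than $7\cdot2^w$. If the code has a parity-check matrix of row weight at most $\Delta$, it also has a Tanner graph of treewidth at most $w(4\log_2\Delta+14)$. The new matrices need not have bounded row weight. Both treewidth bounds are optimal up to a constant factor: the first for every $w\ge2$, and the second for large $\Delta$ and $8\log_2\log_2\Delta\le w\le\sqrt\Delta$. Thus hidden variables can always be removed from a tree-like graphical model of a binary linear code, at a cost in width that is exponential in the worst case. Over infinite fields the characterization fails.
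\end{abstract}

\section{Introduction}

The error floor of a low-density parity-check (LDPC) code \cite{gallager} is largely determined by its low-weight codewords and small trapping sets \cite{richardson}. An $(a,b)$-trapping set is a set of $a$ variable nodes that violates exactly $b$ checks. Finding a smallest one is NP-hard already for $b=0$ \cite{vardy}, even on regular Tanner graphs \cite{jia}. Peng, Liu, Yan and Wang \cite{peng} identified a tractable case. Given a tree decomposition of width $k$ of the Tanner graph of a code of length $n$, they compute the size and the number of the smallest $(a,b)$-trapping sets in time $O(n(b+1)^24^k)$.

Their hypothesis concerns one parity-check matrix, and the same code can have Tanner graphs of very different widths. The repetition code, for instance, can be defined by equality checks along a path or along an expander. To know which codes lie within reach of the method, one must answer the following question.

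\textbf{Problem}: MINIMUM TANNER WIDTH

\textbf{Instance}: A binary linear code $\cC$.

\textbf{Question}: What is the least treewidth $\tau(\cC)$ of a Tanner graph of $\cC$? For which families of codes is it bounded?

\noindent The case $\tau(\cC)\le1$ is the question of Etzion, Trachtenberg and Vardy \cite{etv}, who studied the codes with cycle-free Tanner graphs. Halford and Chugg \cite{halford} considered the general task of extracting a good graphical model from a given code.

The answer is well understood if the model may contain \emph{hidden} variables, which are not coordinates of the code \cite{wiberg,forney01}. The relevant invariant is then the branch-width $bw(\cC)$, the least possible maximum dimension of a state space in a realization of $\cC$ on a tree \cite{forney03,kashyap}. It can be computed in polynomial time when it is bounded \cite{ho,cko}, and widths defined by ranks already support algorithms for the minimum distance \cite{cheng}. A Tanner graph, however, has no hidden variables. To remove one, we must replace it by a sum of code symbols. Such a sum can reach far into the tree, and the sums coming from different hidden variables can pile up on the same part of it.

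This difficulty has been overcome in several settings. On a path, a minimal-span basis \cite{ks} removes the hidden variables at essentially no cost. Combined with the comparison between trees and trellises in \cite{kashyap}, this gives $\tau(\cC)=O(bw(\cC)\log n)$, a bound that grows with the length. For tree-depth, Chan et al.\ \cite{chan} showed that the best dual tree-depth attainable by row operations equals a depth parameter of the underlying matroid. The closest result on treewidth is due to Geniet and Giocanti \cite{gg}, who use the method of Boja\'nczyk and Pilipczuk \cite{bp}. They proved that a graph of bounded treewidth has a cycle basis using every edge a bounded number of times. In our language, this bounds the column weight when the dual code is the cycle space of such a graph. We know of no earlier bound on $\tau(\cC)$ in terms of $bw(\cC)$ alone.

Our main contribution is such a bound, with the optimal order of growth. If $bw(\cC)=w\ge1$ and $\cC$ has a parity-check matrix of row weight at most $\Delta$, then
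\begin{equation}\label{eq:main}
w-1\le\tau(\cC)\le\min\{7\cdot2^w,\ w(4\log\Delta+14)\}.
\end{equation}
Logarithms are to base $2$ unless indicated otherwise. The left inequality is standard. The first upper bound shows that the binary codes with Tanner graphs of bounded treewidth are exactly those of bounded branch-width. The second shows that for LDPC codes of bounded row weight, the two widths agree up to a constant factor. We also construct codes with $\tau(\cC)\ge2^w/5$ for every $w\ge2$, and codes with $\tau(\cC)=\Omega(w\log\Delta)$ for large $\Delta$ and $8\log\log\Delta\le w\le\sqrt\Delta$.

The first upper bound rests on a structural fact. The dual code contains $O(2^w)$ words that generate it after each has been cut at the places where its state is zero. We choose these words so that, at every node of the tree, all nonzero states occur equally often. This balance is preserved exactly from a node to its children, and so nothing accumulates with depth.

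The rest of the paper proceeds as follows. Section \ref{sec:prelim} defines the two widths and collects their basic properties. Sections \ref{sec:general} and \ref{sec:ldpc} prove the two upper bounds in \eqref{eq:main}. Section \ref{sec:lower} constructs the codes that attain them, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and proves three standard lemmas in the form in which we need them. Codes are binary and linear, except in Section \ref{sec:fields}.

\subsection{Tanner Graphs and Treewidth}

Let $\cC\subseteq\F_2^{\cL}$ be a code of length $n=|\cL|$, and write $D=\cC^\perp$ throughout. A parity-check matrix of $\cC$ is any matrix $H$ whose rows span $D$. Redundant rows are allowed. Its Tanner graph $G_H$ has a variable node for each element of $\cL$, a check node for each row, and an edge for each nonzero entry.

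\begin{definition}
A tree decomposition of a graph $G$ is a tree $T$ with a set $B_t$ of vertices of $G$, called a bag, at each node $t$, such that
\begin{enumerate}
\item the two ends of each edge of $G$ lie in a common bag;
\item for each vertex of $G$, the nodes whose bags contain it form a nonempty subtree of $T$.
\end{enumerate}
Its width is $\max_t|B_t|-1$, and the treewidth $tw(G)$ is the least such width. We put $\tau(\cC)=\min_H tw(G_H)$, where $H$ ranges over the parity-check matrices of $\cC$.
\end{definition}

Treewidth does not increase on passing to a subgraph. A graph with $N$ vertices and treewidth $k$ has at most $kN$ edges.

\subsection{States and Branch-Width}

For $X\subseteq\cL$, let $x|_X$ be the word that agrees with $x$ on $X$ and is zero elsewhere. Let $D_X$ be the set of words of $D$ supported in $X$. The \emph{state space} of $X$ is $D/(D_X+D_{\cL\setminus X})$, and the \emph{state} of $x\in D$ is its image in this space. We will constantly use that
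\begin{equation}\label{eq:zero}
x\text{ has state zero at }X\iff x|_X\in D.
\end{equation}
If $H_X$ is the submatrix formed by the columns in $X$, the state space has dimension
\[
\lambda(X)=\rank H_X+\rank H_{\cL\setminus X}-\rank H.
\]
This is also the dimension of the intersection of the column spaces of $H_X$ and $H_{\cL\setminus X}$.

\begin{definition}
A branch decomposition of $\cC$ is a rooted tree $T$ whose leaves are the variable nodes and whose internal nodes have two children each. Let $X_t$ be the set of leaves at or below $t$. The width of $T$ is $\max_t\lambda(X_t)$, and the branch-width $bw(\cC)$ is the least such width.
\end{definition}

Up to the customary additive constant $1$, this is the branch-width of the matroid of $H$. It is invariant under duality and does not increase under puncturing or shortening \cite{oxley}.

Given $T$, write $S_t$ for the state space of $X_t$ and $\sigma_t(x)$ for the state of $x$ in it. At the root, $S_t=\{0\}$. For an internal node $t$ with children $t'$ and $t''$, the \emph{configuration} of $x$ at $t$ is $(\sigma_t(x),\sigma_{t'}(x),\sigma_{t''}(x))$. The configurations of all words of $D$ form the \emph{local code} $\Gamma_t$.

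For $x\in D$, remove from $T$ the edge between $t$ and its parent whenever $\sigma_t(x)=0$. For each remaining component, the restriction of $x$ to the variable nodes in that component is called a \emph{piece} of $x$. The component is the \emph{territory} of the piece.

\subsection{Basic Properties}

The first lemma belongs to the theory of minimal realizations \cite{forney01}.

\begin{lemma}\label{lem:states}
For any branch decomposition the following hold.
\begin{enumerate}
\item $\Gamma_t$ projects onto each of its three factors. An element of $\Gamma_t$ with two zero components is zero.
\item Suppose that states $s_t\in S_t$ satisfy $(s_t,s_{t'},s_{t''})\in\Gamma_t$ at every internal node $t$. Then some $x\in D$ has $\sigma_t(x)=s_t$ for all $t$.
\item Every piece of $x\in D$ lies in $D$. If $t$ is internal and $\sigma_t(x)=0$, then the piece whose territory contains $t$ lies in $D_{X_t}$ and has the same configuration at $t$ as $x$.
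\end{enumerate}
\end{lemma}
\begin{proof}
1) Each $\sigma_t$ is surjective. Since $x|_{X_t}=x|_{X_{t'}}+x|_{X_{t''}}$, the second assertion follows from \eqref{eq:zero}.

2) Start with $x=0$ and visit the internal nodes, parents before children. On reaching $t$ we have $\sigma_t(x)=s_t$. Choose $y\in D$ with the required configuration at $t$. By \eqref{eq:zero}, $(y-x)|_{X_t}\in D$, and we add this word to $x$. Now $x$ agrees with $y$ on $X_t$, so it has the required states at $t'$ and $t''$. A word of $D_{X_t}$ has state zero at every node that is not a proper descendant of $t$. Hence the states fixed earlier do not change.

3) Let $t$ be the top node of a territory, so that $\sigma_t(x)=0$. The piece equals $x|_{X_t}-\sum_u x|_{X_u}$, where $u$ ranges over the nodes outside the territory whose parents are inside it. All these terms lie in $D_{X_t}$ by \eqref{eq:zero}. If $t$ is internal, each $x|_{X_u}$ is supported below one child of $t$ and has configuration zero at $t$, while $x|_{X_t}$ has the configuration of $x$.
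\end{proof}

\begin{lemma}\label{lem:converse}
$bw(\cC)\le\tau(\cC)+1$.
\end{lemma}
\begin{proof}
Take a tree decomposition of $G_H$. By duplicating bags, we may assume that it is rooted, that each node has at most two children, and that each variable node is assigned its own leaf, whose bag contains it. Delete the subtrees with no assigned leaf and suppress the nodes with one child. The result is a branch decomposition.

Fix one of its nodes $t$. A check adjacent to both $X_t\setminus B_t$ and $(\cL\setminus X_t)\setminus B_t$ must lie in $B_t$. So the column spaces of these two sets intersect in dimension at most the number of checks in $B_t$. Restoring a variable node of $B_t$ to its side raises this dimension by at most one. Therefore $\lambda(X_t)\le|B_t|$.
\end{proof}

With hidden variables there is an easy converse. Using the bits of the states as additional variables, a code of branch-width $w\ge1$ is obtained by puncturing a code whose Tanner graph has treewidth $O(w)$ \cite{forney01,kashyap}.

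When the coordinates are ordered, the \emph{span} of a nonzero word is the interval from its first to its last nonzero position.

\begin{lemma}[\!\!\cite{ks}]\label{lem:span}
A code on ordered coordinates has a basis whose words have distinct first positions and distinct last positions. For every interval $I$, the basis words supported in $I$ span all codewords supported in $I$.
\end{lemma}
\begin{proof}
While two basis words share a first or a last position, add the one of shorter span to the other, breaking ties arbitrarily. This reduces the total length of the spans. When it stops, a sum of distinct basis words begins at the earliest of their first positions and ends at the latest of their last positions.
\end{proof}

\section{Tanner Graphs for Codes with Bounded Branch-Width}\label{sec:general}

In this section we prove the bound that depends on the branch-width alone. Fix $w\ge1$ and put
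\[
M=3(2^{w+1}-1)+w<7\cdot2^w.
\]
We will construct $M$ words of $D$ whose pieces span $D$. The pieces of one word have disjoint territories, so at most $M$ pieces meet at any node of the tree.

\subsection{A Balancing Property of Local Codes}

\begin{definition}
Let $S$ be a vector space of dimension at most $w$. A list of $M$ vectors of $S$ is \emph{balanced} if every nonzero vector occurs in it exactly $3\cdot2^{w+1-\dim S}$ times.
\end{definition}

Any two balanced lists in $S$ differ only in their order.

\begin{lemma}\label{lem:local}
Let $S_0,S_1,S_2$ have dimension at most $w$. Let $\Gamma\subseteq S_0\times S_1\times S_2$ be a subspace that projects onto each factor and has no nonzero element with two zero components. Then there is a list of $M$ elements of $\Gamma$ such that
\begin{enumerate}
\item its projection to each $S_i$ is balanced;
\item it contains a basis of $\Gamma^0=\{\gamma\in\Gamma:\gamma_0=0\}$.
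\end{enumerate}
\end{lemma}
\begin{proof}
We first satisfy 1), and then modify the list to satisfy 2).

\noindent\textbf{A common parametrization}: We claim that there are $w+1$ elements of $\Gamma$ whose $i$th components span $S_i$ for each $i$. Choose them one at a time. At any stage, let $V_i$ consist of the elements of $\Gamma$ whose $i$th component is spanned by the $i$th components chosen so far. We are done when every $V_i$ equals $\Gamma$. If the proper subspaces among $V_0,V_1,V_2$ do not cover $\Gamma$, choose the next element outside all of them. This lowers each positive codimension by one.

Suppose instead that they cover $\Gamma$. Two proper subspaces cover at most three quarters of $\Gamma$, and all subspaces contain zero. Hence all three $V_i$ have codimension exactly one, and at most $w-1$ elements have been chosen. One element outside $V_0\cup V_1$ and one outside $V_2$ complete the choice. This proves the claim.

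Thus there is a linear map $\varphi=(\varphi_0,\varphi_1,\varphi_2)$ from $U=\F_2^{w+1}$ to $\Gamma$ with every $\varphi_i$ surjective. Let $\mathcal U$ be a list containing each nonzero vector of $U$ three times and the zero vector $w$ times. It has length $M$, and each $\varphi_i(\mathcal U)$ is balanced.

\noindent\textbf{Inserting a basis}: Choose linear maps $\alpha,\beta:\Gamma^0\to U$ with
\[
\varphi_1(\alpha(\gamma))=\gamma_1,\qquad \varphi_2(\beta(\gamma))=\gamma_2 .
\]
A nonzero element of $\Gamma^0$ has $\gamma_1\ne0$ and $\gamma_2\ne0$. So $\alpha$ and $\beta$ are injective, and $r=\dim\Gamma^0\le w$. Extend a basis of $\ker(\alpha+\beta)$ to a basis $\gamma^1,\ldots,\gamma^r$ of $\Gamma^0$, and let $P_j$ be the subspace spanned by $\alpha(\gamma^j)$ and $\beta(\gamma^j)$.

The vectors $\alpha(\gamma^j)$ are distinct. So are the vectors $\beta(\gamma^j)$, and so are the nonzero vectors among the $(\alpha+\beta)(\gamma^j)$. Therefore each nonzero vector of $U$ lies in at most three of the $P_j$. The zero vector lies in $r\le w$ of them. It follows that $\mathcal U$ contains copies of $P_1,\ldots,P_r$ in pairwise disjoint positions.

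Replace each entry $u$ in the copy of $P_j$ by $\varphi(u)+\gamma^j$, and every other entry $u$ by $\varphi(u)$. The zero vector of $P_j$ becomes $\gamma^j$, which gives 2). The projection to $S_0$ is still $\varphi_0(\mathcal U)$. For the projection to $S_1$, we have
\[
\varphi_1(u)+\gamma^j_1=\varphi_1\bigl(u+\alpha(\gamma^j)\bigr),
\]
and translation by $\alpha(\gamma^j)$ permutes $P_j$. So this projection is a rearrangement of $\varphi_1(\mathcal U)$. The same argument with $\beta$ applies to $S_2$, which gives 1).
\end{proof}

\subsection{Constructing the Tanner Graph}

\begin{theorem}\label{thm:general}
Let $\cC$ be a binary linear code with $bw(\cC)\le w$, where $w\ge1$. Then $\cC$ has a parity-check matrix $H$ of column weight at most $3\cdot2^w$ with $tw(G_H)<7\cdot2^w$. Given a basis of $\cC^\perp$ and a branch decomposition of width at most $w$, the matrix and a corresponding tree decomposition can be computed in time $2^{O(w)}n^{O(1)}$.
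\end{theorem}

\begin{algorithm}[t]
\caption{BalancedChecks($D,T,w$)}\label{alg}
Give the root the list of $M$ zero states\;
\ForEach{internal node $t$, parents before children}{
Apply Lemma \ref{lem:local} to $\Gamma_t$\;
Reorder the result so that its projection to $S_t$ is the list of $t$\;
Give its other two projections to the children of $t$\;
}
\ForEach{$i=1,\ldots,M$}{
Find $x^i\in D$ whose state at each node is the $i$th entry of the list of that node\;
}
Return the distinct nonzero pieces of $x^1,\ldots,x^M$, together with the words of weight one in $D$\;
\end{algorithm}

\begin{proof}
We use Algorithm \ref{alg}. Lemma \ref{lem:local} applies to each $\Gamma_t$ by Lemma \ref{lem:states}(1). The list of the root is balanced. If the list of $t$ is balanced, then the reordering is possible and the lists of its children are balanced. Hence every node receives a balanced list. The words $x^i$ exist by Lemma \ref{lem:states}(2). Let $H$ have the returned words as its rows, each taken once. They lie in $D$ by Lemma \ref{lem:states}(3).

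\noindent\textbf{The rows span $D$}: We show, from the leaves upward, that the row space contains $D_{X_t}$ for every $t$. For a leaf this holds because the words of weight one in $D$ are rows.

Let $t$ have children $t'$ and $t''$, and let $x\in D_{X_t}$. The configuration of $x$ at $t$ lies in $\Gamma_t^0$. By Lemma \ref{lem:local}(2), it is a sum of configurations of words $x^i$ with $\sigma_t(x^i)=0$. Subtract from $x$ the pieces of these words whose territories contain $t$. By Lemma \ref{lem:states}(3), the remainder lies in $D_{X_t}$ and has configuration zero at $t$. By \eqref{eq:zero} it lies in $D_{X_{t'}}+D_{X_{t''}}$, which is in the row space by induction. At the root we obtain all of $D$.

\noindent\textbf{The tree decomposition}: Assign a territory to each row. If the row arises as a piece in several ways, choose one. A word of weight one in $D$ is given its leaf $v$ as territory. In that case $S_v=\{0\}$, so $v$ belongs to the territory of no other row.

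Let $B_t$ consist of the rows whose territory contains $t$, together with the variable node $t$ if $t$ is a leaf. A row is supported on leaves of its territory, so every edge of $G_H$ lies in a bag. Territories are connected, and each variable node lies in one bag. This is therefore a tree decomposition. Each bag contains at most $M$ rows, so its width is at most $M$.

\noindent\textbf{The column weights}: If $S_v=\{0\}$, at most one row is nonzero at $v$. Otherwise $\dim S_v=1$, and $x^i$ is nonzero at $v$ exactly when $\sigma_v(x^i)\neq0$. By balance, this happens for $3\cdot2^w$ values of $i$.

Finally, every step is either linear algebra on $D$ or an operation on lists and spaces of size $2^{O(w)}$. This gives the running time.
\end{proof}

We can now answer the question in the title. A \emph{minor} of a code is a code obtained from it by puncturing, shortening and permuting coordinates. The \emph{cycle code} of a graph has the incidence matrix of the graph as a parity-check matrix.

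\begin{corollary}\label{cor:char}
For a family of binary linear codes, the following are equivalent.
\begin{enumerate}
\item The codes have Tanner graphs of bounded treewidth.
\item They have Tanner graphs in which both the treewidth and the variable degrees are bounded.
\item They are obtained by puncturing codes that have Tanner graphs of bounded treewidth.
\item They have bounded branch-width.
\item There is a planar graph whose cycle code is a minor of no code in the family.
\end{enumerate}
In particular, if a family satisfies 1), so does the family of its duals.
\end{corollary}
\begin{proof}
Clearly 2) implies 1), and 1) implies 3). Lemma \ref{lem:converse} and the monotonicity of branch-width show that 3) implies 4). Theorem \ref{thm:general} shows that 4) implies 2). The cycle codes of planar grids have unbounded branch-width, so 4) implies 5). The converse is the theorem of Geelen, Gerards and Whittle \cite{ggw}: over a fixed finite field, every representable matroid of sufficiently large branch-width has the cycle matroid of a given planar graph as a minor. Condition 4) is invariant under duality.
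\end{proof}

Complexity on a tree can also be measured by the dimensions of the local codes \cite{forney03,kashyap}. For this measure the argument gives a column weight that will turn out to be exactly optimal.

\begin{corollary}\label{cor:exact}
Let $\kappa\ge2$, and suppose that $\cC$ has a branch decomposition in which all local codes $\Gamma_t$ of $\cC^\perp$ have dimension at most $\kappa$. Then $\cC$ has a parity-check matrix $H$ of column weight at most $2^{\kappa-1}$ with $tw(G_H)\le2^\kappa$.
\end{corollary}
\begin{proof}
In place of Lemma \ref{lem:local}, list every element of $\Gamma_t$ exactly $2^{\kappa-\dim\Gamma_t}$ times. This list has length $2^\kappa$, contains $\Gamma_t^0$, and projects uniformly onto each state space. The proof of Theorem \ref{thm:general} applies with $M=2^\kappa$ and uniform lists in place of balanced ones. At a leaf with a one-dimensional state space, half of the entries are nonzero.
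\end{proof}

\section{Tanner Graphs for LDPC Codes with Bounded Branch-Width}\label{sec:ldpc}

When the dual code is generated by short words, every state can be expressed on few variable nodes. We use this to replace the exponential bound by a linear one. The proof splits the tree into paths so that the load inherited from above shrinks whenever one leaves a path. A load-halving scheme of this kind appears in \cite{bp}.

\begin{theorem}\label{thm:ldpc}
Let $\cC$ be a binary linear code with $bw(\cC)\le w$, where $w\ge1$, and with a parity-check matrix of row weight at most $\Delta$, where $\Delta\ge1$. Then
\[
\tau(\cC)\le w(4\log\Delta+14).
\]
Given this matrix and a branch decomposition of width at most $w$, a Tanner graph and a tree decomposition satisfying the bound can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $T$ be the branch decomposition.

\noindent\textbf{Representing the states}: For each node $t$, choose at most $w$ rows of the given matrix whose states form a basis of $S_t$. Let $Z_t$ be the set of variable nodes in $X_t$ on which one of them is nonzero. Then $|Z_t|\le w\Delta$, and $Z_t$ is empty at the root. Any $x\in D$ has the same state at $t$ as some sum $x'$ of these rows. Adding $(x'-x)|_{X_t}$ to $x$ shows that
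\begin{equation}\label{eq:rep}
x+D_{X_t}\text{ contains a word that is zero on }X_t\setminus Z_t.
\end{equation}

\noindent\textbf{Choosing the paths}: We partition the nodes of $T$ into downward paths, each running from a \emph{head} to a leaf. The root is a head. For a head $u$, let $u_0=u,u_1,u_2,\ldots$ be the heads on the way from $u$ to the root, and define
\[
\mu_u(X)=\sum_{j\ge0}(3/2)^j\,|X\cap Z_{u_j}|.
\]
The path of $u$ always continues to a child $t$ with the larger value of $\mu_u(X_t)$. The other child, called the \emph{side child}, becomes a head.

For a side child $u'$ of this path we have $\mu_u(X_{u'})\le\mu_u(X_u)/2$. Hence
\[
\mu_{u'}(X_{u'})=|Z_{u'}|+\tfrac32\mu_u(X_{u'})\le w\Delta+\tfrac34\mu_u(X_u).
\]
By induction, $\mu_u(X_u)\le4w\Delta$ for all heads. With $s=\lceil\log_{3/2}(4\Delta)\rceil$, this gives
\begin{equation}\label{eq:old}
\Bigl|X_u\cap\bigcup_{j\ge s}Z_{u_j}\Bigr|\le w.
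\end{equation}
The \emph{level} of a node is the number of heads on the way from it to the root. It increases by one on passing to a side child and is constant along each path.

\noindent\textbf{Choosing the checks}: Consider a path $t_1=u,t_2,\ldots,t_p$. For $i<p$, let $Y_i$ be the set of leaves at or below the side child of $t_i$, and let $Y_p=\{t_p\}$. Order $X_u$ block by block as $Y_1,\ldots,Y_p$. Take a basis of $D_{X_u}$ as in Lemma \ref{lem:span}, and discard the words supported in a single block $Y_i$ with $i<p$. Call a remaining word \emph{active} at $t_i$ if its span meets $Y_i$.

At most $2w$ words are active at any node. For $i<p$, the space
\[
N_i=D_{Y_1\cup\cdots\cup Y_{i-1}}+D_{Y_i}+D_{Y_{i+1}\cup\cdots\cup Y_p}
\]
is spanned by basis words that are not active at $t_i$. So the active words are independent modulo $N_i$. By \eqref{eq:zero}, $N_i$ contains every word of $D_{X_u}$ with state zero at both children of $t_i$. Its codimension in $D_{X_u}$ is therefore at most $2w$. At $t_p$, at most one word is active, since last positions are distinct.

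For each remaining word and each $i<p$ at which it is active, use \eqref{eq:rep} to add an element of $D_{Y_i}$ that makes its support within $Y_i$ lie in $Z_{u'}$, where $u'$ is the side child of $t_i$. The resulting words are the checks of this path, and they keep their sets of active nodes. Together with $D_{Y_1},\ldots,D_{Y_{p-1}}$ they span $D_{X_u}$. By induction from the leaves, the checks of all paths span $D$. Let $H$ be the matrix they form.

\noindent\textbf{Choosing the bags}: For a head $u$, let $Q_u$ be the set of checks active at its parent, with $Q_u=\emptyset$ at the root. For a node $t$ on the path of $u$, let $B_t$ contain
\begin{itemize}
\item the checks active at $t$;
\item the checks in $Q_{u_j}$ for $0\le j\le s$;
\item the variable nodes in $X_t\cap\bigcup_{j\ge s}Z_{u_j}$;
\item the variable node $t$, if $t$ is a leaf.
\end{itemize}
Thus a check travels $s$ levels down into a side subtree, and its more distant variable nodes travel up to meet it.

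We verify that every edge of $G_H$ lies in a bag. Let the check $c$ contain the variable node $v$. If $v$ is the last node of the path of $c$, then $c$ is active at $v$, and both lie in $B_v$. Otherwise $v\in Z_{u'}$ and $c\in Q_{u'}$ for a side child $u'$ of that path. If the level of $v$ exceeds that of $u'$ by at most $s$, then again both lie in $B_v$. If not, some node $t$ between $u'$ and $v$ has level exactly $s$ more than $u'$, and both lie in $B_t$.

Next we verify connectivity. A check is active on a subpath of its path. For each side child $u'$ of this subpath, the check also lies in the bags of $u'$ and of its descendants at most $s$ levels lower. These nodes form a connected set. If a variable node $v$ lies in $B_t$ with $t\ne v$, then $t$ is an ancestor of $v$, and $v$ also lies in the bag of the child of $t$ leading to $v$. So the bags containing $v$ form a path.

By \eqref{eq:old}, the width is at most
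\[
2w+2w(s+1)+w=(2s+5)w.
\]
Since $s<1.71\log\Delta+4.42$, the stated bound follows. All steps take polynomial time.
\end{proof}

The two theorems give an approximate solution of MINIMUM TANNER WIDTH that starts from any parity-check matrix.

\begin{corollary}\label{cor:alg}
Fix $k$. Given a parity-check matrix of row weight at most $\Delta$ for a binary code with $\tau(\cC)\le k$, one can find in polynomial time a Tanner graph of $\cC$ with a tree decomposition of width at most
\[
\min\{14\cdot2^k,\ (k+1)(4\log\Delta+14)\}.
\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:converse} gives $bw(\cC)\le k+1$. For fixed width and a fixed finite field, a branch decomposition of that width can be found in polynomial time whenever one exists \cite{ho}. Apply Theorems \ref{thm:general} and \ref{thm:ldpc}.
\end{proof}

The algorithms of \cite{peng} can then be run on the new graph. Its $(a,0)$-trapping sets are the same as those of the original graph. For $b>0$, trapping sets depend on the matrix and will in general differ. We also note that neither construction bounds the row weight of the new matrix.

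\section{Codes That Attain the Bounds}\label{sec:lower}

We now show that the two upper bounds have the right order. In both constructions, the dual code is produced by feeding inputs into the nodes of a tree and passing little information downward. A nonzero input stays visible on many of the leaves below it, whatever the other inputs are. The next lemma turns this into a bound for all parity-check matrices.

\begin{lemma}\label{lem:density}
Let $\F$ be a field, $\Phi:\F^J\to\F^n$ a linear map, and $\cC$ the dual of its image. Suppose that $\omega_j>0$, and that $\Phi(z)$ has weight at least $\omega_j$ whenever $z_j\ne0$. Put $\Omega=\sum_{j\in J}\omega_j$. Then every parity-check matrix of $\cC$ has at least $\Omega$ nonzero entries, and
\[
\tau(\cC)\ge\frac{\Omega}{n+|J|}\ge\frac{\Omega}{2n}.
\]
\end{lemma}
\begin{proof}
The map $\Phi$ is injective, so $|J|\le n$. Any parity-check matrix has $|J|$ independent rows, whose preimages form an invertible matrix. A nonzero term of its determinant matches these rows with $J$ so that the row matched with $j$ has $z_j\neq0$. These rows have total weight at least $\Omega$. They give a subgraph of the Tanner graph with $n+|J|$ vertices and at least $\Omega$ edges.
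\end{proof}

\subsection{The Exponential Bound}

\begin{theorem}\label{thm:exp}
For every $w\ge2$ there is a binary linear code of length less than $2^{w2^w}$ with $bw(\cC)\le w$ and $\tau(\cC)\ge2^w/5$. Moreover, for no $\kappa\ge2$ can the column weight $2^{\kappa-1}$ in Corollary \ref{cor:exact} be lowered.
\end{theorem}
\begin{proof}
Let $m=2^w-1$. For each nonzero $a\in\F_2^w$, fix a linear map $\pi_a:\F_2^w\to\F_2^{w-1}$ with kernel $\{0,a\}$. Take the complete $m$-ary tree of height $h$, with the children of each node indexed by these vectors $a$.

Each node $v$ has an input bit $z_v$ and a register $\rho_v\in\F_2^w$. At the root, $\rho_v=(0,z_v)$. If $v$ is the child of $u$ with index $a$, then
\[
\rho_v=(\pi_a(\rho_u),z_v).
\]
Each leaf outputs the values of all $m$ nonzero linear functionals on its register. Let $\Phi(z)$ be the resulting word, of length $n=m^{h+1}$, and let $D$ be the image of $\Phi$.

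\noindent\textbf{Branch-width}: Attach the $m$ outputs of each leaf as its children. Then replace the $m$-way branching at each node $v$ by an arbitrary binary tree. Each set $X_t$ arising in this binary tree consists of the outputs at or below some of the children of $v$.

If $\rho_v=0$, then $\Phi(z)|_{X_t}\in D$. Indeed, this restriction is obtained by keeping the inputs in the subtrees of those children and setting all other inputs to zero. So the state at $t$ is a linear function of $\rho_v$, and the same holds for the configuration at every internal node of this binary tree. Hence all state spaces and all local codes have dimension at most $w$.

\noindent\textbf{Weights}: If $\rho_u\ne0$, then $\pi_a(\rho_u)=0$ for only one $a$. So at least $m-1$ children of $u$ have nonzero registers, regardless of their inputs. A leaf with a nonzero register outputs $2^{w-1}$ ones. Therefore $z_v\ne0$ at a node of height $j$ forces weight at least $2^{w-1}(m-1)^j$. Lemma \ref{lem:density} applies with
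\begin{equation}\label{eq:omega}
\begin{split}
\Omega&=2^{w-1}\sum_{j=0}^{h}m^{h-j}(m-1)^j\\
&=2^{w-1}n\bigl(1-(1-1/m)^{h+1}\bigr).
\end{split}
\end{equation}

Take $h=m-1$. Then $n=m^m<2^{w2^w}$ and $|J|\le n/(m-1)\le n/2$, so
\[
\tau(\cC)\ge\tfrac23(1-e^{-1})2^{w-1}>2^w/5.
\]
For the last assertion, take $w=\kappa$ and let $h$ grow. By \eqref{eq:omega}, the average column weight of every parity-check matrix eventually exceeds $2^{\kappa-1}-1$.
\end{proof}

\subsection{The Logarithmic Factor}

\begin{theorem}\label{thm:log}
For all sufficiently large integers $\Delta$ and all integers $w$ with $8\log\log\Delta\le w\le\sqrt\Delta$, there is a binary linear code of length at most $\Delta$ with $bw(\cC)\le w$ and
\[
\tau(\cC)\ge\frac{w\log\Delta}{2560}.
\]
\end{theorem}

Every parity-check matrix of such a code has row weight at most $\Delta$, so this matches Theorem \ref{thm:ldpc}.

\begin{proof}
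Put
\[
K=\lceil\log\log\Delta\rceil,\qquad g=\Bigl\lfloor\frac{\log\Delta}{K}\Bigr\rfloor-2,
\]
and let $\ell=\lfloor\log w\rfloor-1$ and $h=(g+2)K$. For large $\Delta$ we have $2^h\le\Delta$ and
\begin{equation}\label{eq:param}
\begin{gathered}
g\le2^{K-1},\qquad 2^\ell+3K\le w,\\
2^\ell>w/4,\qquad gK-\ell\ge\tfrac14\log\Delta.
\end{gathered}
\end{equation}
By the Gilbert--Varshamov bound there is a linear encoder $E$ with $2^{\ell-1}$ input bits, $2^\ell$ output bits and relative distance at least $1/10$. Index its outputs by $\{0,1\}^\ell$. Identify $\F_2^K$ linearly with the field $\F_{2^K}$.

The coordinates of the code are the strings $\xi\in\{0,1\}^h$. Every string $v$ of length at most $gK-\ell$ has an input $z_v$ of $2^{\ell-1}$ bits. For $\ell\le i\le gK$, let $b_i(\xi)$ be the bit of $E(z_{\xi_1\cdots\xi_{i-\ell}})$ in position $\xi_{i-\ell+1}\cdots\xi_i$. Put $b_i=0$ for all other $i$. For fixed inputs, $b_i$ depends only on the first $i$ bits of $\xi$.

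Cut $\xi$ into blocks $\xi^{(1)},\xi^{(2)},\ldots$ of $K$ bits, and cut $b_1b_2\cdots$ into blocks $b^{(1)},b^{(2)},\ldots$ in the same way. Using multiplication in $\F_{2^K}$ and the standard inner product on $\F_2^K$, define
\[
A_j=\sum_{i=1}^{j}b^{(i)}\xi^{(i+1)},\qquad
\Phi(z)_\xi=\langle A_g,\xi^{(g+2)}\rangle.
\]
Empty sums are zero. The map $\Phi$ is linear, and $z_v$ affects only the coordinates with prefix $v$. Let $D$ be its image.

\noindent\textbf{Branch-width}: Use the tree of prefixes, and fix a prefix $u$ of length $p$. The inputs at $u$ and its extensions contribute a word of $D_{X_u}$. The only other inputs that affect $X_u$ are those at proper prefixes of $u$. It suffices to bound the dimension of their contribution to $X_u$, so set all other inputs to zero. Then $b_i=0$ for $i\ge p+\ell$.

Let $j=\lfloor p/K\rfloor$. The restriction of $\Phi(z)$ to $X_u$ is a linear function of the following data, which are linear in $z$:
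\begin{itemize}
\item $A_{\min\{j-1,g\}}$, which is constant on $X_u$ and has $K$ bits;
\item the bits $b_i$ with $(j-1)K<i\le p$, which are constant on $X_u$ and number fewer than $2K$;
\item for each $i$ with $p<i<p+\ell$, the table of $b_i$ on $X_u$, which has $2^{i-p}$ bits.
\end{itemize}
Hence $\lambda(X_u)\le3K+2^\ell\le w$.

\noindent\textbf{Weights}: Fix arbitrary inputs with $z_v\ne0$, and let $\xi$ be a uniformly random extension of $v$. Put $i=|v|+\ell$ and $j_0=\lceil i/K\rceil$. With probability at least $1/10$ we have $b_i=1$, and hence $b^{(j_0)}\ne0$. Condition on first $j_0$ blocks of $\xi$ for which this happens.

For $j_0\le j\le g$, both $A_{j-1}$ and $b^{(j)}$ are determined by the first $j$ blocks. If they are not both zero, then
\[
A_j=A_{j-1}+b^{(j)}\xi^{(j+1)}
\]
vanishes for at most one value of $\xi^{(j+1)}$. So $A_g\ne0$ with conditional probability at least $1-g2^{-K}\ge1/2$. In that event, $\Phi(z)_\xi=1$ for half of the values of the last block. Therefore $\Phi(z)$ has weight at least $2^{h-|v|}/40$.

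There are $gK-\ell+1$ possible lengths of $v$, and each $v$ has $2^{\ell-1}$ input bits. Lemma \ref{lem:density} and \eqref{eq:param} give
\[
\tau(\cC)\ge\frac{2^{\ell-1}(gK-\ell+1)2^h/40}{2\cdot2^h}\ge\frac{w\log\Delta}{2560}.\qedhere
\]
\end{proof}

For $w$ of order $\log\Delta$, these codes have tree realizations with polynomially many states, so their minimum distance can be computed in polynomial time. Yet the factor $4^k$ in the bound of \cite{peng} is $\Delta^{\Omega(\log\Delta)}$ for every one of their Tanner graphs.

\subsection{Larger Fields}\label{sec:fields}

The definitions of $\tau$ and $bw$ make sense over any field. The proof of Theorem \ref{thm:general} lists all the states, and some dependence on the size of the field is unavoidable.

\begin{corollary}\label{cor:field}
Over any field $\F$ with at least $q\ge2$ elements, there is a linear code with $bw(\cC)\le2$ and $\tau(\cC)\ge3q/10$. In particular, over an infinite field, codes of branch-width at most $2$ need not have Tanner graphs of bounded treewidth.
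\end{corollary}
\begin{proof}
Choose $m=q+1$ nonzero linear functionals on $\F^2$ with distinct kernels. Repeat the construction of Theorem \ref{thm:exp} with registers in $\F^2$, using these functionals both as the maps $\pi_a$ and as the outputs of a leaf. The same argument gives $bw(\cC)\le2$. A nonzero input at height $j$ forces weight at least $(m-1)^{j+1}$. For $h=m-1$, the sum in \eqref{eq:omega} becomes $\Omega\ge(1-e^{-1})qn$, and Lemma \ref{lem:density} gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A family of binary linear codes has Tanner graphs of bounded treewidth exactly when it has bounded branch-width. Among the codes of branch-width at most $w$, the largest value of $\tau$ is $\Theta(2^w)$, while for LDPC codes of bounded row weight $\tau$ is at most a constant multiple of $w$. We have not determined the exact order of $\tau$ near the transition between the two bounds, where $w$ is of order $\log\log\Delta$, or the complexity of computing $\tau$ exactly.

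\end{document}
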